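\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rr}{r_{\star}}
\newcommand{\sst}{s_{\star}}
\newcommand{\ds}{\delta_{\mathrm{sharp}}}
\newcommand{\cw}{c_{\mathrm{W}}}
\newcommand{\cg}{c_{\mathrm{G}}}
\newcommand{\cH}{\mathsf{H}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\cM}{\mathsf{M}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ntwo}[1]{\lVert #1\rVert_{2}}
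\newcommand{\none}[1]{\lVert #1\rVert_{1}}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\nop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\nnuc}[1]{\lVert #1\rVert_{\mathrm{nuc}}}
\DeclareMathOperator{\RIP}{RIP}
\DeclareMathOperator{\rip}{rip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Argmin}{Arg\,min}

\begin{document}
\title{Sharp Restricted Isometry Thresholds for the LASSO\\
at a Prescribed Regularization Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix LASSO is known to attain the optimal error up to the sharp
restricted isometry threshold $\ds(t)$ of constrained recovery, but only with a
regularization parameter that depends on the RIP constant $\delta$ and diverges
at the threshold. We determine what happens when the parameter is a prescribed
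multiple $c$ of the noise level. For worst-case noise, the critical multiplier
is exactly $(1+\rho)/(1-\rho)$, for an explicit $\rho=\rho(\delta,t)$. Every
fixed multiplier therefore has a strictly smaller threshold than the Dantzig
selector. For $c=2$ and RIP order $4\rr$, it is $1/2$ rather than $\sqrt3/2$.
For Gaussian noise and $t\ge2$, the critical multiplier is instead of order
$\min\{1/(1-\rho),t\}$. One tuning that ignores $\delta$ is thus rate-optimal
for all $\delta<\ds(t)$, while a smaller tuning can make the error grow linearly
in the search rank. For sparse vectors with Gaussian noise and
$\delta^{2}\le1-2/t$, we find the exact polynomial exponent of the worst-case
error at every tuning. In particular, the universal threshold is polynomially
suboptimal for the LASSO at every fixed $\delta>0$, although the Dantzig
selector is rate-optimal at that same level.
\end{abstract}

\section{Introduction}

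Let $X_{\star}\in\R^{d_1\times d_2}$ have rank at most $\rr$, and suppose that we
observe
\[
b=\A(X_{\star})+\xi\in\R^{m}
\]
through a linear map $\A$. Given a search rank $r\ge\rr$ and a parameter
$\lambda>0$, the rank-restricted matrix LASSO is
\begin{equation}
X_{\lambda,r}\in\Argmin_{\rank(X)\le r}
\left\{\tfrac12\ntwo{\A(X)-b}^{2}+\lambda\nnuc X\right\}.
\label{eq:lasso}
\end{equation}
Its solutions are the global minima of factored least squares with weight decay.
For $r=\min\{d_1,d_2\}$ it is the convex matrix LASSO.

\begin{defn}[Restricted isometry property]
We write $\A\in\RIP(\delta,k)$ if
$(1-\delta)\nF E^{2}\le\ntwo{\A(E)}^{2}\le(1+\delta)\nF E^{2}$ whenever
$\rank(E)\le k$. We write $A\in\rip(\delta,k)$ for the same property on
$k$-sparse vectors.
\end{defn}

Throughout, $t>0$ is a fixed rational number and $k=t\rr$ is an integer. The
constrained counterpart of (\ref{eq:lasso}) is the Dantzig selector, which
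minimizes $\nnuc X$ subject to $\nop{\A^{*}(\A(X)-b)}\le\lambda$. It has error
$O(\sqrt{\rr}\,\lambda)$ for every $\lambda\ge\nop{\A^{*}(\xi)}$, provided that
\[
\delta<\ds(t)\coloneqq
\begin{cases}
\sqrt{1-1/t}, & t\ge4/3,\\
t/(4-t), & t<4/3,
\end{cases}
\]
and this threshold is sharp~\cite{CaiZhang,ZhangLi}.
R.~Y.~Zhang~\cite{Zhang} recently proved that (\ref{eq:lasso}) attains the same
error under the same condition, and concluded that penalization costs nothing in
the RIP threshold.

The two guarantees differ in how $\lambda$ is chosen. The Dantzig selector needs
only the noise level. The LASSO guarantee needs $\lambda\ge c\nop{\A^{*}(\xi)}$
for a multiplier $c$ that depends on $\delta$ and tends to infinity as
$\delta\uparrow\ds(t)$. Since RIP constants are NP-hard to
certify~\cite{BDMS}, one normally fixes $c$ in advance, with $c=2$ being the
customary choice. This leads to the question of the present paper.
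\begin{quote}
\emph{If the regularization is set from the noise level, without knowledge of
the RIP constant, how far does the LASSO recover?}
\end{quote}

The answer depends on the noise model. For $0<\delta<\ds(t)$, define
\begin{equation}
\rho=\rho(\delta,t)\coloneqq
\begin{cases}
\dfrac{\delta}{\sqrt{(1-\delta^{2})(t-1)}}, & t(1+\delta)\ge2
   \quad\text{(high order)},\\[2.5ex]
\dfrac{2\delta}{t(1+\delta)-2\delta}, & t(1+\delta)<2
   \quad\text{(low order)}.
\end{cases}
\label{eq:rho}
\end{equation}
As $\delta$ runs from $0$ to $\ds(t)$, this increases continuously from $0$ to
$1$. Our first result concerns arbitrary noise, the model of~\cite{Zhang}.

\begin{thm}[Worst-case noise]\label{thm:worst}
Fix $t>0$, $0<\delta<\ds(t)$ and $c>1$, and let
\[
\cw\coloneqq\frac{1+\rho}{1-\rho}.
\]
\begin{itemize}
\item \emph{(Sufficiency)} Let $c>\cw$. Suppose that $\A\in\RIP(\delta,k)$ on
the high-order branch, or $\A\in\RIP(\delta,k+1)$ on the low-order branch. Then
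every solution of (\ref{eq:lasso}) satisfies
\[
r\ge\rr,\quad\lambda\ge c\nop{\A^{*}(\xi)}
\implies\nF{X_{\lambda,r}-X_{\star}}\lesssim\sqrt{\rr}\,\lambda.
\]
\item \emph{(Necessity)} Let $c<\cw$. For all large $\rr$ and every $R>0$, there
is an instance with $\A\in\RIP(\delta,k+1)$ on which every solution at
$\lambda=c\nop{\A^{*}(\xi)}$ satisfies
\[
r\gtrsim\rr\implies
\nF{X_{\lambda,r}-X_{\star}}\gtrsim\nF{X_{\star}}=R\sqrt{\rr}\,\lambda.
\]
The hidden constants do not depend on $R$.
\end{itemize}
\end{thm}

\begin{rem}[The threshold at a fixed multiplier]
Solving $c=\cw$ for $\delta$ gives the sharp threshold
\[
\delta_{c}(t)=
\begin{cases}
(c-1)\sqrt{\dfrac{t-1}{4c+(c-1)^{2}t}}, & t\ge\dfrac{4c}{3c-1},\\[2.5ex]
\dfrac{(c-1)t}{4c-(c-1)t}, & t<\dfrac{4c}{3c-1}.
\end{cases}
\]
It lies strictly below $\ds(t)$, tends to $\ds(t)$ as $c\to\infty$, and tends to
zero as $c\downarrow1$. Cand\`es and Plan~\cite{CandesPlan} treated $c=2$ and
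$t=4$ under the condition $\delta<0.191$. The sharp constant for their setting
is $\delta_{2}(4)=1/2$, whereas $\ds(4)=\sqrt3/2$.
\end{rem}

Thus no fixed multiplier reaches $\ds(t)$ against all noise. Our second result
shows that one does when the noise is Gaussian. For $t\ge2$, put
$\kappa\coloneqq(1+\delta)/(1-\delta)$ and
\begin{equation}
\cg\coloneqq\min\left\{\frac{1}{1-\rho},\,30t\right\},\qquad
\rho_{-}\coloneqq
\begin{cases}
\rho, & \delta^{2}\le1-2/t,\\[0.5ex]
\max\left\{\dfrac{\delta}{\sqrt{1+\delta^{2}}},
 \sqrt{\dfrac{(\kappa-3)_{+}}{4(t-1)}}\right\}, & \delta^{2}>1-2/t.
\end{cases}
\label{eq:cg}
\end{equation}

\begin{thm}[Gaussian noise]\label{thm:gauss}
Fix $t\ge2$, $0<\delta<\ds(t)$ and $c>1$. Let
$\xi\sim\mathcal N(0,\varsigma^{2}I_m)$ and
$\Lambda\coloneqq\E\nop{\A^{*}(\xi)}$.
\begin{itemize}
\item \emph{(Sufficiency)} Let $c>\cg$ and $\A\in\RIP(\delta,k)$. For each
$X_{\star}$, with probability at least $1-2e^{-\Omega(d_1+d_2)}$, every solution
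of (\ref{eq:lasso}) satisfies
\[
r\ge\rr,\quad\lambda\ge c\Lambda
\implies\nF{X_{\lambda,r}-X_{\star}}\lesssim\sqrt{\rr}\,\lambda.
\]
\item \emph{(Necessity)} Let $\sqrt2\,c<1/(1-\rho_{-})$. Fix $\rr$, let
$d_1=d_2=d\to\infty$, and let $\rr\le r\le d$. There are $\A\in\RIP(\delta,k)$
and $X_{\star}$ such that, with probability tending to one, every solution at
$\lambda=c\Lambda$ satisfies
\begin{equation}
\nF{X_{\lambda,r}-X_{\star}}\gtrsim\frac{r}{\rr}\cdot\sqrt{\rr}\,\lambda.
\label{eq:linear}
\end{equation}
\end{itemize}
\end{thm}

\begin{rem}[Tuning without the RIP constant]
The choice $\lambda=31t\Lambda$ does not involve $\delta$, and $\Lambda$ can be
estimated by simulation. Since $\Lambda\asymp\varsigma\sqrt{d_1+d_2}$, it gives
the minimax rate $\varsigma\sqrt{\rr(d_1+d_2)}$ of~\cite{CandesPlan} for every
$\delta<\ds(t)$ and every search rank. For fixed $t$, our proof gives an error
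of order $(1-\rho)^{-1}\sqrt{\rr}\,\Lambda$. The corresponding factor
in~\cite{Zhang} is $(1-\rho)^{-3}$.
\end{rem}

\begin{rem}[Sharpness]\label{rem:match}
The two halves of Theorem~\ref{thm:gauss} differ by a factor $\sqrt2$ when
$\delta^{2}\le1-2/t$, and by an absolute constant in general. Indeed,
$\rho^{2}=(\kappa-2+1/\kappa)/(4(t-1))$ gives
$0\le\rho^{2}-\rho_{-}^{2}\le1/(3(t-1))$. Hence
\[
1-\rho_{-}\le1-\rho_{-}^{2}\le2(1-\rho)+\frac{2}{3t}\le3\max\{1-\rho,\,1/t\}.
\]
The critical multiplier is therefore of order $\min\{1/(1-\rho),t\}$. In
particular, the factor $t$ in the tuning above cannot be removed.
\end{rem}

\subsection{Regularization versus the search rank}

The bound in~\cite{Zhang} does not depend on $r$, which suggests that
overparameterization is statistically free at global minima. By
(\ref{eq:linear}), this requires enough regularization. With too little, the
error can be proportional to the search rank, even though $\delta<\ds(t)$ and
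$\lambda>\nop{\A^{*}(\xi)}$. There is no conflict with McRae and
Zhang~\cite{McRaeZhang}, who obtain the optimal rate with multiplier $c=1$. They
assume RIP of order $r+\rr$, so their hypothesis covers the whole error matrix.
Here the RIP order is tied to $\rr$ alone.

\subsection{Extension to sparse vectors}

Let $b=Ax_{\star}+\xi$, where $A\in\R^{m\times d}$ and $x_{\star}$ is
$\sst$-sparse, and let $k=t\sst$. For $s\ge\sst$, consider
\begin{equation}
x_{\lambda,s}\in\Argmin_{\lVert x\rVert_0\le s}
\left\{\tfrac12\ntwo{Ax-b}^{2}+\lambda\none x\right\}.
\label{eq:v-lasso}
\end{equation}
Theorem~\ref{thm:worst} holds for (\ref{eq:v-lasso}) as well, with noise level
$\lVert A^{T}\xi\rVert_{\infty}$. For Gaussian noise we can be more precise than
for matrices.

\begin{thm}[Error exponent of the vector LASSO]\label{thm:vector}
Fix $t\ge2$, $0<\delta<\ds(t)$ and $c>0$. Let $\sst\to\infty$ and
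$d/\sst\to\infty$, let $\xi\sim\mathcal N(0,\varsigma^{2}I_m)$, and let $\nu$ be
the largest column norm of $A$. Set
\[
\lambda=(c+o(1))\,\varsigma\nu\sqrt{2\log(d/\sst)}.
\]
The following bounds hold with probability tending to one.
\begin{itemize}
\item \emph{(Sufficiency)} For any $A\in\rip(\delta,k)$, any $x_{\star}$ and
every $s\ge\sst$,
\[
\ntwo{x_{\lambda,s}-x_{\star}}\le
\sqrt{\sst}\,\lambda\,(d/\sst)^{(1-c^{2}/\cg^{2})_{+}+o(1)}.
\]
If $c>\cg$, then $\ntwo{x_{\lambda,s}-x_{\star}}\lesssim\sqrt{\sst}\,\lambda$.
\item \emph{(Necessity)} If $c<1/(1-\rho_{-})$, then for some
$A\in\rip(\delta,k)$ and $x_{\star}$, the ordinary LASSO satisfies
\[
\ntwo{x_{\lambda,d}-x_{\star}}\ge
\sqrt{\sst}\,\lambda\,(d/\sst)^{1-c^{2}(1-\rho_{-})^{2}-o(1)}.
\]
\end{itemize}
For $\delta^{2}\le1-2/t$ the exponents agree, and the critical multiplier is
exactly $1/(1-\rho)$.
\end{thm}

\begin{example}[The universal threshold]
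Let $\sst=d^{o(1)}$ and $\lambda=\varsigma\nu\sqrt{2\log d}$. Then
$\lambda\ge\lVert A^{T}\xi\rVert_{\infty}$ with probability tending to one, so
the Dantzig selector has error $O(\varsigma\sqrt{\sst\log d})$. At the same
$\lambda$, the LASSO error can be larger by a factor
$d^{\rho_{-}(2-\rho_{-})-o(1)}$. This exponent is positive for every $\delta>0$.
For $t=4$ and $\delta=1/2$, the worst-case LASSO error is
$\varsigma d^{5/9+o(1)}$. Ordinary least squares, with error
$O(\varsigma d^{1/2})$ on our counterexample, does better.
\end{example}

\subsection{Organization}

Section~\ref{sec:prior} reviews earlier work and explains why it does not answer
our question. Section~\ref{sec:upper} derives the recovery bounds from
Proposition~\ref{prop:ht}. Section~\ref{sec:lower} gives the counterexamples,
Section~\ref{sec:proof} proves the proposition, and
Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}

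Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $\Omega(\cdot)$ depend
only on $\delta$, $t$ and $c$, unless stated otherwise. Singular values are
listed in decreasing order and extended by zeros. We write
$\lVert E\rVert_{(K)}$ for the sum of the $K$ largest. The excess objective of
$X_{\star}+E$ over $X_{\star}$ is
\begin{equation}
J(E)\coloneqq\tfrac12\ntwo{\A(E)}^{2}-\ip{\xi}{\A(E)}+\lambda\Delta(E),
\qquad\Delta(E)\coloneqq\nnuc{X_{\star}+E}-\nnuc{X_{\star}}.
\label{eq:J}
\end{equation}

\section{Prior Work \& Obstructions}\label{sec:prior}

Cand\`es and Tao~\cite{CandesTao} introduced the Dantzig selector and analyzed
it at the universal threshold. Bickel, Ritov and Tsybakov~\cite{BRT} obtained
parallel bounds for the LASSO, using a larger parameter and a stronger design
condition. The same asymmetry appears in the matrix theory~\cite{CandesPlan}.
Cai and Zhang~\cite{CaiZhang} and Zhang and Li~\cite{ZhangLi} then found the
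sharp threshold for the constrained estimator.

The starting point of our work is~\cite{Zhang}. It proves recovery with the
multiplier $2(1+\rho')/(1-\rho')$, where $\rho'$ is the first expression in
(\ref{eq:rho}) for $t\ge4/3$, and $\rho'=\sqrt{\delta/(t-(3-t)\delta)}$ for
$t<4/3$. On the high-order branch, the sufficiency half of
Theorem~\ref{thm:worst} only removes the factor two. On the low-order branch it
needs a new estimate, since for $t<4/3$ the constant $\rho'$ is of order
$\sqrt\delta$ while $\rho$ is of order $\delta$. The counterexamples
in~\cite{Zhang} are noiseless and lie above $\ds(t)$, so they do not constrain
the tuning below it.

\subsection{Why the Null Space Constant Does Not Suffice}

We will see that $\rho$ is asymptotically the largest ratio of head mass to tail
mass that RIP allows in a null vector. An analysis based on this number alone
has a margin $1-\rho$ with which to absorb the noise, and the margin vanishes at
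$\ds(t)$. Theorem~\ref{thm:worst} shows that worst-case noise can use all of it.

Gaussian noise cannot be aimed at a given direction. It reaches its maximal
correlation only when there are many directions to choose from. The relevant
quantity is therefore the margin for errors whose tail is spread out. Our main
observation is that RIP leaves a margin of at least $1/(30t)$ for such errors,
even at the threshold. The remaining directions lie in a fixed subspace of small
dimension, which can be projected out of the noise.

\subsection{Euclidean-Noise Bounds and Small Tuning Parameters}

For $\delta<\sqrt{1-1/t}$, Wang, Zhang and Wang~\cite{WZW} bound the error of
the convex matrix LASSO at every $\lambda$ by a multiple of
\[
\sqrt{\rr}\,\lambda+\ntwo\xi+\frac{\ntwo\xi^{2}}{\sqrt{\rr}\,\lambda}.
\]
The last two terms were removed in~\cite{Zhang} for large multipliers. They
cannot be removed for small ones. In our example,
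$\ntwo\xi^{2}\asymp d\lambda^{2}$, so (\ref{eq:linear}) with $r=d$ attains this
bound. The bound also shows that failure requires oversampling,
$m\gg\rr(d_1+d_2)$.

For vectors, the rate $\sst\log(d/\sst)$ is known for the LASSO under restricted
eigenvalue conditions~\cite{BLT}. Bellec~\cite{Bellec} identified
$\varsigma\sqrt{2\log(d/\sst)}$ as a critical tuning for nearly isometric
designs, which corresponds to $\delta\to0$ in Theorem~\ref{thm:vector}.
Inflating $\lambda$ by the reciprocal of an incoherence margin is familiar from
support recovery~\cite{Wainwright}. We know of no earlier result giving the
critical tuning, or the error exponent, at a fixed RIP constant.

\section{LASSO Recovery Guarantees}\label{sec:upper}

\begin{defn}[Head, tail, and far tail]
For $\sigma_1\ge\sigma_2\ge\dots\ge0$, set
\[
\cM_{j}\coloneqq\sum_{i>j}\sigma_i,\qquad
\cH\coloneqq\sum_{i\le\rr}\sigma_i,\qquad
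\cT\coloneqq\cM_{\rr}.
\]
We call $\cM_{K}$ the far tail, where $K\coloneqq k+\lceil40tk\rceil$.
\end{defn}

The next proposition contains the deterministic geometry behind all three
theorems.

\begin{prop}[Head--tail estimates]\label{prop:ht}
Let $0<\delta<\ds(t)$. Suppose $A\in\rip(\delta,k)$ on the high-order branch, or
$A\in\rip(\delta,k+1)$ on the low-order branch. There is a constant
$\tau=\tau(\delta,t)$ such that
\begin{align}
\cH&\le\rho\,\cT+\tau\sqrt{\rr}\,\ntwo{A\sigma},\label{eq:ht}\\
\ntwo\sigma&\lesssim\ntwo{A\sigma}+\none\sigma/\sqrt{\rr}.\label{eq:frob}
\end{align}
If $t\ge2$, then we may take $\tau=\sqrt{2t}$, and moreover
\begin{equation}
\cH\le\cT-\frac{\cM_{K}}{30t}+\tau\sqrt{\rr}\,\ntwo{A\sigma}.
\label{eq:far}
\end{equation}
\end{prop}

We pass to matrices by the usual reduction~\cite{Oymak,Zhang}. Given an SVD
$E=U_{E}\diag(\sigma)V_{E}^{T}$, the map $Az=\A(U_{E}\diag(z)V_{E}^{T})$
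inherits the RIP constants of $\A$. The proposition thus applies to the singular
values of any $E$, with $A\sigma=\A(E)$. Mirsky's inequality~\cite{Mirsky} gives
$\nnuc{X_{\star}+E}\ge\sum_i|\sigma_i(X_{\star})-\sigma_i(E)|$, and hence
\begin{equation}
\Delta(E)\ge\cT-\cH.\label{eq:mirsky}
\end{equation}
By (\ref{eq:ht}), $(1+\rho)\cH\le\rho\nnuc E+\tau\sqrt{\rr}\,\ntwo{\A(E)}$.
Since $\cT-\cH=\nnuc E-2\cH$, we obtain
\begin{equation}
\Delta(E)\ge\nnuc E/\cw-2\tau\sqrt{\rr}\,\ntwo{\A(E)}.\label{eq:growth}
\end{equation}
For vectors, the same statements hold with the sorted magnitudes in place of the
singular values, and (\ref{eq:mirsky}) is the triangle inequality.

\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:worst}]
Let $E=X_{\lambda,r}-X_{\star}$. Since $X_{\star}$ is feasible, $J(E)\le0$.
Insert (\ref{eq:growth}) and $\ip{\xi}{\A(E)}\le(\lambda/c)\nnuc E$ to get
\[
\tfrac12\ntwo{\A(E)}^{2}+\left(\frac1{\cw}-\frac1c\right)\lambda\nnuc E
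\le2\tau\sqrt{\rr}\,\lambda\ntwo{\A(E)}.
\]
Thus $\ntwo{\A(E)}\le4\tau\sqrt{\rr}\,\lambda$ and $\nnuc E\lesssim\rr\lambda$.
Now apply (\ref{eq:frob}). The vector proof is identical.
\end{IEEEproof}

For the rest of this section, let $t\ge2$ and
$\theta\coloneqq1/\cg=\max\{1-\rho,1/(30t)\}$. Inequalities (\ref{eq:ht}) and
(\ref{eq:far}) together give
\begin{equation}
\cT-\cH\ge\theta\cM_{K}-\tau\sqrt{\rr}\,\ntwo{\A(E)}.\label{eq:margin}
\end{equation}
Here the $K$ directions without a margin depend on $E$, and so on the noise. We
use a dual certificate to replace them by fixed directions. They play a role
similar to the extended support of Duval and Peyr\'e~\cite{DuvalPeyre}.

\begin{lem}[A fixed exceptional subspace]\label{lem:cert}
For $0<\varepsilon<1$, there are orthogonal projectors $P,Q$ of corank at most
$\rr+K/\varepsilon$, not depending on $\xi$, such that every $E$ satisfies
\[
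\Delta(E)\ge(1-\varepsilon)\theta\nnuc{E_{\far}}-\tau\sqrt{\rr}\,\ntwo{\A(E)},
\qquad E_{\far}\coloneqq PEQ.
\]
\end{lem}
\begin{IEEEproof}
Let $X_{\star}=U\Sigma V^{T}$ be a compact SVD, and write
$E_{\perp}=(I-UU^{T})E(I-VV^{T})$. The directional derivative of the nuclear
norm at $X_{\star}$ is~\cite{Watson}
\[
D(E)=\ip{UV^{T}}{E}+\nnuc{E_{\perp}}.
\]
Convexity gives $\Delta(E)\ge D(E)$. Applying (\ref{eq:mirsky}) to small
multiples of $E$ gives $D(E)\ge\cT-\cH$. Since
$\sigma_i(E_{\perp})\le\sigma_i(E)$ for all $i$, we also have
$\cM_{K}\ge\nnuc{E_{\perp}}-\lVert E_{\perp}\rVert_{(K)}$. Hence
(\ref{eq:margin}) implies that, for all $E$,
\[
-\ip{UV^{T}}{E}\le(1-\theta)\nnuc{E_{\perp}}
+\theta\lVert E_{\perp}\rVert_{(K)}+\tau\sqrt{\rr}\,\ntwo{\A(E)}.
\]
The right side is the support function of a sum of three compact convex sets.
That sum must contain $-UV^{T}$, so
\[
\A^{*}(y)=UV^{T}+(1-\theta)W_1+\theta W_2
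\]
for some $y,W_1,W_2$ with
\[
\ntwo y\le\tau\sqrt{\rr},\qquad W_i=(W_i)_{\perp},\qquad
\nop{W_i}\le1,\qquad\nnuc{W_2}\le K.
\]
Substituting for $UV^{T}$ in $D(E)$ yields
\begin{equation}
D(E)\ge\theta\bigl(\nnuc{E_{\perp}}-\ip{W_2}{E_{\perp}}\bigr)
-\tau\sqrt{\rr}\,\ntwo{\A(E)}.\label{eq:cert}
\end{equation}

At most $K/\varepsilon$ singular values of $W_2$ exceed $\varepsilon$. Let $P$
project onto the orthogonal complement of their left singular vectors and the
columns of $U$. Define $Q$ in the same way on the right. If $Z=PZQ$ and
$\nop Z\le1$, then $\nop{W_2+(1-\varepsilon)Z}\le1$. Maximizing over such $Z$
gives
$\nnuc{E_{\perp}}\ge\ip{W_2}{E_{\perp}}+(1-\varepsilon)\nnuc{PEQ}$.
Insert this into (\ref{eq:cert}).
\end{IEEEproof}

For vectors, replace $UV^{T}$ by the sign vector of $x_{\star}$, and
$E_{\perp}$ by the part of the error outside its support. The same proof then
applies, and $E\mapsto E_{\far}$ deletes a fixed set of at most
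$\sst+K/\varepsilon$ coordinates. The next lemma holds in both settings.

\begin{lem}[Noise splitting]\label{lem:split}
Fix $0<\theta'<\theta$. Apply Lemma~\ref{lem:cert} with
$(1-\varepsilon)\theta=(\theta+\theta')/2$, and let
$\T\coloneqq\{E:E_{\far}=0\}$. Suppose that
\[
\xi=\xi_1+\xi_2,\qquad\xi_1\perp\A(\T),\qquad
\nop{\A^{*}(\xi_1)}\le\theta'\lambda.
\]
Then for every $r\ge\rr$, with a constant that also depends on $\theta'$,
\[
\nF{X_{\lambda,r}-X_{\star}}\lesssim
\sqrt{\rr}\,\lambda+\frac{\ntwo{\xi_2}^{2}}{\sqrt{\rr}\,\lambda}.
\]
\end{lem}
\begin{IEEEproof}
Let $E=X_{\lambda,r}-X_{\star}$, and put
\[
\mathsf S\coloneqq\Delta(E)+\tau\sqrt{\rr}\,\ntwo{\A(E)},\qquad
\mathsf Z\coloneqq\ntwo{\xi_2}+\tau\sqrt{\rr}\,\lambda.
\]
Lemma~\ref{lem:cert} gives
$\mathsf S\ge\frac12(\theta+\theta')\nnuc{E_{\far}}\ge0$. Since
$E-E_{\far}\in\T$,
\[
\ip{\xi_1}{\A(E)}=\ip{\A^{*}(\xi_1)}{E_{\far}}
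\le\frac{2\theta'}{\theta+\theta'}\,\lambda\mathsf S.
\]
The inequality $J(E)\le0$ therefore implies
\[
\tfrac12\ntwo{\A(E)}^{2}+\frac{\theta-\theta'}{\theta+\theta'}\,\lambda\mathsf S
\le\mathsf Z\ntwo{\A(E)}.
\]
Hence $\ntwo{\A(E)}\le2\mathsf Z$ and
$\Delta(E)\le\mathsf S\lesssim\mathsf Z^{2}/\lambda$. Now (\ref{eq:growth})
gives $\nnuc E\lesssim\cw\mathsf Z^{2}/\lambda$, and (\ref{eq:frob}) finishes
the proof.
\end{IEEEproof}

\subsection{Verification for matrices}

\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:gauss}]
Let $\theta'$ be the midpoint of $1/c$ and $\theta$. Let $\xi_2$ be the
orthogonal projection of $\xi$ onto $\A(\T)$, and $\xi_1=\xi-\xi_2$. Assume
without loss of generality that $d_1\ge d_2$.

By RIP, the first column of $\A^{*}(\xi)$ has covariance at least
$(1-\delta)\varsigma^{2}I_{d_1}$. Thus
$\Lambda^{2}\gtrsim\varsigma^{2}(d_1+d_2)$. Since
$\dim\T\lesssim\rr(d_1+d_2)$, the chi-squared tail bound gives
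$\ntwo{\xi_2}^{2}\lesssim\rr\Lambda^{2}$, except with probability
$e^{-\Omega(d_1+d_2)}$.

The vectors $\xi_1,\xi_2$ are independent and centered, so Jensen's inequality
gives $\E\nop{\A^{*}(\xi_1)}\le\Lambda$. By RIP on rank-one matrices,
$z\mapsto\nop{\A^{*}(z)}$ is $\sqrt2$-Lipschitz. Since $\theta'c>1$, Gaussian
concentration gives $\nop{\A^{*}(\xi_1)}\le\theta'c\Lambda\le\theta'\lambda$,
except with probability $e^{-\Omega(d_1+d_2)}$. Apply Lemma~\ref{lem:split}.
\end{IEEEproof}

\subsection{Verification for vectors}

\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:vector}]
Fix $0<\theta'<\theta$. Let $\xi'$ be the projection of $\xi$ onto
$(A\T)^{\perp}$, and let $\xi_1$ be the point nearest to $\xi'$ in
\[
\mathcal K\coloneqq\{z\in(A\T)^{\perp}:
\lVert A^{T}z\rVert_{\infty}\le\theta'\lambda\}.
\]
This set is an intersection of $d$ symmetric slabs. The vector $\xi'$ misses
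each slab with probability at most
\[
p\coloneqq\exp\left(-\frac{\theta'^{2}\lambda^{2}}{2\varsigma^{2}\nu^{2}}\right)
=(d/\sst)^{-c^{2}\theta'^{2}+o(1)}.
\]
\v{S}id\'ak's inequality~\cite{Sidak} states that the centered Gaussian measure
of such an intersection is at least the product of the measures of the slabs.
Thus $\Pr(\xi'\in\mathcal K)\ge(1-p)^{d}\ge e^{-2dp}$ once $p\le1/2$.

The distance $f=\ntwo{\xi'-\xi_1}$ is a $1$-Lipschitz function of $\xi$. Its
lower tail satisfies $\Pr(f=0)\le\exp(-(\E f)^{2}/(2\varsigma^{2}))$, so
$\E f\le2\varsigma\sqrt{dp}$. Its upper tail, together with
$\dim\T\lesssim\sst$, shows that $\xi_2=\xi-\xi_1$ satisfies
\[
\ntwo{\xi_2}^{2}=\ntwo{\xi-\xi'}^{2}+f^{2}\lesssim\varsigma^{2}(\sst+dp),
\]
except with probability $2e^{-\Omega(\sst)}$. Since $\lambda\gtrsim\varsigma$,
Lemma~\ref{lem:split} bounds the error by a multiple of
$\sqrt{\sst}\,\lambda\,(1+dp/\sst)$. Letting $\theta'\uparrow\theta$ gives the
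exponent. If $c>\cg$, a fixed $\theta'>1/c$ gives $dp/\sst\to0$.
\end{IEEEproof}

\section{Necessity by Counterexamples}\label{sec:lower}

In this section all matrices are square. Let $\Pi_1$ project onto the first
$\rr$ coordinates, and let $\Pi_2=I-\Pi_1$.

\subsection{Worst-case noise}

We start from the identity-minus-rank-one operator
of~\cite{CaiZhang,Zhang}. Noise cannot act along its null direction. We make
that direction barely visible, which preserves RIP and lets $\A^{*}(\xi)$ be
arbitrary.

\begin{IEEEproof}[Proof of necessity in Theorem~\ref{thm:worst}]
Since $c<\cw$, we can fix $\tilde\rho$ with $(c-1)/(c+1)<\tilde\rho<\rho$. Let
$x=1$ on the low-order branch, and
$x=\sqrt{(1-\delta)/((1+\delta)(t-1))}\le1$ on the high-order branch. In both
cases, substitution gives
\begin{equation}
\frac{\min\{t,1\}+(t-1)_{+}x^{2}}{1+x/\rho}=\frac{2\delta}{1+\delta}.
\label{eq:x}
\end{equation}
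Take $\rank(\Pi_2)=q\coloneqq\lceil\rr/(\tilde\rho x)\rceil$ and
$G\coloneqq\Pi_1-x\Pi_2$. For $0<\varepsilon<1$, define $\A$ by
\[
\A^{*}\A(E)=(1+\delta)\left(E-(1-\varepsilon)\frac{\ip GE}{\nF G^{2}}\,G\right).
\]
As $\tilde\rho<\rho$, equation (\ref{eq:x}) shows that, for large $\rr$, the top
$k+1$ squared singular values of $G$ sum to at most
$\frac{2\delta}{1+\delta}\nF G^{2}$. By von Neumann's trace inequality,
$\ip GE^{2}\le\frac{2\delta}{1+\delta}\nF G^{2}\nF E^{2}$ whenever
$\rank(E)\le k+1$. Hence $\A\in\RIP(\delta,k+1)$.

The map $\A$ is injective, so there is a $\xi$ with $\A^{*}(\xi)=\Pi_2-\Pi_1$.
Then $\lambda=c$. Put $X_{\star}=Rc\,\Pi_1$. The matrix $X_{\star}-Rc\,G$ has
rank $q$, and
\[
J(-Rc\,G)=\tfrac12\varepsilon(1+\delta)R^{2}c^{2}\nF G^{2}
-Rc\bigl[(c+1)\rr-(c-1)qx\bigr].
\]
Since $qx/\rr\to1/\tilde\rho$, the bracket is $\gtrsim\rr$ for large $\rr$.
Choose $\varepsilon$ so that the first term is at most half the magnitude of the
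second. For $r\ge q$, the error $E$ of any minimizer then has
$-J(E)\gtrsim R\rr$. On the other hand, (\ref{eq:J}) gives
\[
-J(E)\le(c+1)\nnuc E\le(c+1)\sqrt{\rr+q}\,\nF E.
\]
Thus $\nF E\gtrsim R\sqrt{\rr}\asymp\nF{X_{\star}}$. Performing the same
construction on the space of diagonal matrices gives the vector example.
\end{IEEEproof}

\subsection{An operator with a diffuse tail}

Gaussian noise needs many bad directions, so we require an operator whose RIP
constant does not depend on the size of $\Pi_2$. Write $e_i=\tr(E\Pi_i)$. For
$\alpha,\beta,\eta\in(0,1]$, define
\begin{equation}
\A(E)\coloneqq\sqrt\beta\left(E\Pi_1-\frac{e_1}{\rr}\Pi_1\right)+E\Pi_2
+\sqrt\alpha\,\frac{e_1+\eta e_2}{\rr}\,\Pi_1.
\label{eq:diffuse}
\end{equation}
In the last term, one unit of trace anywhere in the second block substitutes for
$\eta$ units in the first.

\begin{lem}[RIP]\label{lem:diffuse}
Let $t\ge2$, $0<\delta<\ds(t)$ and $\eta=\rho_{-}$. There are
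$\alpha,\beta\in(0,1]$ and a scale factor, all depending only on $(\delta,t)$,
for which the scaled map (\ref{eq:diffuse}) lies in $\RIP(\delta,k)$ in every
dimension.
\end{lem}
\begin{IEEEproof}
The three terms in (\ref{eq:diffuse}) are orthogonal, so
\[
\nF{\A(E)}^{2}=\beta\nF{E\Pi_1}^{2}+\nF{E\Pi_2}^{2}
+\frac{\alpha(e_1+\eta e_2)^{2}-\beta e_1^{2}}{\rr}.
\]
Let $\rank(E)\le t\rr$, let $P$ project onto the column space of $E$, and put
$n=\tr(P\Pi_1)/\rr\in[0,1]$. Since $e_i=\ip{E\Pi_i}{P\Pi_i}$,
\[
\rr\nF{E\Pi_1}^{2}\ge\frac{e_1^{2}}{n},\qquad
\rr\nF{E\Pi_2}^{2}\ge\frac{e_2^{2}}{t-n}.
\]
If $n=0$, then $e_1=0$ and we omit the terms containing it. Let $0<\mu<1<L$ and
$\mu\le\beta$. For the upper bound,
\[
\rr\bigl(L\nF E^{2}-\nF{\A(E)}^{2}\bigr)\ge
\left(\frac{L-\beta}{n}+\beta\right)e_1^{2}+\frac{L-1}{t-n}e_2^{2}
-\alpha(e_1+\eta e_2)^{2}.
\]
By Cauchy--Schwarz, this is nonnegative provided that
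\begin{equation}
\phi(n)\coloneqq\frac{n}{L-\beta+\beta n}+\frac{\eta^{2}(t-n)}{L-1}
\le\frac1\alpha\qquad(0\le n\le1).\label{eq:U}
\end{equation}
For the lower bound, minimizing over $e_2$ gives
\[
\rr\bigl(\nF{\A(E)}^{2}-\mu\nF E^{2}\bigr)\ge e_1^{2}
\left[(\beta-\mu)\frac{1-n}{n}-\mu
+\left(\frac1\alpha+\frac{\eta^{2}(t-n)}{1-\mu}\right)^{-1}\right].
\]
Since $(1/\mu+z)^{-1}\ge\mu-\mu^{2}z$ for $z\ge0$, the bracket is nonnegative
provided that
\begin{equation}
\frac1\alpha+\frac{\eta^{2}(t-1)}{1-\mu}\le\frac1\mu,\qquad
\beta-\mu\ge\frac{\mu^{2}\eta^{2}}{1-\mu}.\label{eq:L}
\end{equation}
We check (\ref{eq:U}) and (\ref{eq:L}) for the three possible values of
$\rho_{-}$ in (\ref{eq:cg}).

\emph{Case $\eta=\rho$ with $\delta^{2}\le1-2/t$.} Here
$\eta^{2}\le\delta^{2}/(1+\delta^{2})$. Take
\[
\mu=1-\delta,\quad L=1+\delta,\quad\alpha=1-\delta^{2},\quad
\beta=\mu+\mu^{2}\eta^{2}/\delta\le1.
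\]
Both conditions in (\ref{eq:L}) hold with equality, and $\phi(1)=1/\alpha$. The
function $\phi$ is concave, and
\[
\phi'(1)=\frac{L-\beta}{L^{2}}-\frac{\eta^{2}}{\delta}
=\frac{2\bigl(\delta^{2}-(1+\delta^{2})\eta^{2}\bigr)}{\delta L^{2}}\ge0.
\]
This proves (\ref{eq:U}).

\emph{Case $\eta=\delta/\sqrt{1+\delta^{2}}$ with $\delta^{2}>1-2/t$.} Apply the
first case with the larger ratio $2/(1-\delta^{2})$ in place of $t$.

\emph{Case $\eta^{2}(t-1)=u\coloneqq(\kappa-3)/4>0$.} Take $L=2$,
$\mu=2/\kappa$, $\beta=1$ and $\alpha=1/(1+u)$. Then
$\phi(n)\le n+\eta^{2}(t-n)\le1+u$. The first condition in (\ref{eq:L}) reduces
to $2u/(4u+1)\le1/2$. The second reduces to $4u+1\ge2\eta$, which holds since
$u\ge\eta^{2}$. Finally, multiply $\A$ by $\sqrt{(1+\delta)/2}$.
\end{IEEEproof}

Scaling $\A$ by a constant scales $\Lambda$ and $\nu$ by that constant. If
$X_{\star}$ is scaled inversely, then so is the solution at a fixed multiplier.
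We may therefore work with (\ref{eq:diffuse}) itself, with $\eta=\rho_{-}$.

\subsection{Gaussian noise}

\begin{IEEEproof}[Proof of necessity in Theorem~\ref{thm:gauss}]
Here $\xi$ is a $d\times d$ matrix with independent
$\mathcal N(0,\varsigma^{2})$ entries, and
\[
\A^{*}(\xi)=\xi\bigl(\sqrt\beta\,\Pi_1+\Pi_2\bigr)
+\frac{\ip{\xi}{\Pi_1}}{\rr}
\bigl((\sqrt\alpha-\sqrt\beta)\Pi_1+\sqrt\alpha\,\eta\,\Pi_2\bigr).
\]
It follows that $\Lambda=(2+o(1))\varsigma\sqrt d$. Since $c>1$, concentration
gives $\nop{\A^{*}(\xi)}\le\lambda$ with probability tending to one.

The symmetric part of $\Pi_2\xi\Pi_2$ obeys the semicircle law with right edge
$\varsigma\sqrt{2d}$. By hypothesis, $2c(1-\eta)<\sqrt2$. Hence there is an
$\varepsilon>0$ such that, with probability tending to one, at least
$\varepsilon d$ of its eigenvalues exceed $(1-\eta)\lambda+h$, where
$h\coloneqq\varepsilon\varsigma\sqrt d$. Let
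$q=\min\{r,\lfloor\varepsilon d\rfloor\}$, and let $P$ project onto the top $q$
eigenvectors.

Choose the deterministic ground truth $X_{\star}=(\eta hq/\rr)\Pi_1$. The
competitor $hP$ has rank at most $r$, and $\A(hP-X_{\star})=hP$. Therefore
\[
J(hP-X_{\star})=\tfrac12qh^{2}-h\ip{\xi}{P}+(1-\eta)\lambda hq
\le-\tfrac12qh^{2}.
\]
On the other hand, (\ref{eq:mirsky}) shows that every $E$ satisfies
\[
J(E)\ge-\lambda(\cH+\cT)+\lambda(\cT-\cH)\ge-2\lambda\sqrt{\rr}\,\nF E.
\]
The error of a minimizer is thus at least $qh^{2}/(4\lambda\sqrt{\rr})$. Since
$q\asymp r$ and $h\asymp\lambda$, this is (\ref{eq:linear}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of necessity in Theorem~\ref{thm:vector}]
Restrict (\ref{eq:diffuse}) to diagonal matrices, with $\rr=\sst$. This gives an
invertible $A\in\R^{d\times d}$ with the same RIP bounds. With
$S=\{1,\dots,\sst\}$,
\[
A\one_{S}=\sqrt\alpha\,\one_{S},\qquad
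A\one_{\{j\}}=\one_{\{j\}}+\frac{\sqrt\alpha\,\eta}{\sst}\one_{S}\quad(j\notin S).
\]
The columns in $S$ have norm at most one, so
$\nu^{2}=1+\alpha\eta^{2}/\sst\to1$.

Let $e$ minimize the strictly convex function
$\frac12\ntwo{Ae-\xi}^{2}+\lambda\ip{\one_S}{e}+\lambda\none{e_{S^{c}}}$. Take
$x_{\star}=R\one_{S}$, with $R$ so large that $x_{\star}+e$ is positive on $S$
with probability tending to one. On that event, $x_{\star}+e$ is the LASSO
solution.

Write $z=\xi-Ae$. Summing the optimality conditions $(A^{T}z)_j=\lambda$ over
$j\in S$ gives $\sqrt\alpha\,\ip{\one_S}{z}=\sst\lambda$. For $j\notin S$ we then
have $(A^{T}z)_j=\xi_j-e_j+\eta\lambda$, and this must lie in
$\lambda\,\partial|e_j|$. Solving these conditions gives
\begin{align}
e_j&=\bigl(\xi_j-(1-\eta)\lambda\bigr)_{+}
-\bigl(-\xi_j-(1+\eta)\lambda\bigr)_{+}\qquad(j\notin S),\label{eq:off}\\
\ip{\one_S}{e}&=-\eta\sum_{j\notin S}e_j-\frac{\sst\lambda}{\alpha}
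+\frac{\ip{\one_S}{\xi}}{\sqrt\alpha}.\label{eq:on}
\end{align}
So the effective threshold outside $S$ is $(1-\eta)\lambda$. Almost all false
discoveries have the same sign, and their sum is charged to the true support.

Put $g=1-c^{2}(1-\eta)^{2}>0$. The variables in (\ref{eq:off}) are independent.
By Gaussian tail asymptotics, their sum has mean
$\varsigma\sst(d/\sst)^{g+o(1)}$ and variance at most
$\varsigma^{2}\sst(d/\sst)^{g+o(1)}$. Chebyshev's inequality shows that the sum
exceeds half its mean with probability tending to one. The last two terms of
(\ref{eq:on}) have a negative sum with probability tending to one. Hence
\[
\ntwo e\ge\frac{|\ip{\one_S}{e}|}{\sqrt{\sst}}
\ge\varsigma\sqrt{\sst}\,(d/\sst)^{g-o(1)}.
\]
This is the claim, since $\lambda=\varsigma(d/\sst)^{o(1)}$. Finally, if
$\delta^{2}\le1-2/t$, then $\rho_{-}=\rho\le1/\sqrt2$ and $\cg=1/(1-\rho)$, so
the two exponents in the theorem agree.
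\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:ht}}\label{sec:proof}

The proofs in~\cite{CaiZhang,ZhangLi,Zhang} decompose the tail into sparse
atoms. We instead bound the sorted correlations between the head and the
remaining columns. The first bound below uses an observation from Andersson and
Str\"omberg~\cite{AS}; see also~\cite[Ch.~6]{FR}. The second says that only a
limited number of columns can come close to the first bound when $\delta$ is
large. It is the source of the margin in (\ref{eq:far}).

\begin{lem}[Correlations with the head]\label{lem:corr}
Let $A\in\rip(\delta,k)$ have columns $A_i$, where $0<\delta<1$. Let
$1\le j<k$ and $n=k-j$. Let $x$ be a unit vector supported on the first $j$
coordinates, and put $a=\ntwo{Ax}^{2}$. Sort the numbers $|\ip{Ax}{A_i}|$,
$i>j$, as $\gamma_1\ge\gamma_2\ge\cdots$, and extend them by zeros. Then
\begin{equation}
\frac1n\sum_{i\le n}\gamma_i\le
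\bar\gamma\coloneqq\frac{a\delta}{\sqrt{(1-\delta^{2})n}},\label{eq:near}
\end{equation}
and for every integer $N\ge k$,
\begin{equation}
\frac{\gamma_N^{2}}{\bar\gamma^{2}}\le
\frac{(2\delta+2k/N)(1+\delta)}{\delta^{2}}\cdot
\frac{n}{(\sqrt n+\sqrt k)^{2}}.\label{eq:distant}
\end{equation}
\end{lem}
\begin{IEEEproof}
Every principal submatrix of $A^{T}A-I$ of order at most $k$ has norm at most
$\delta$. Take the one indexed by the first $j$ coordinates and the $n$ most
correlated columns, and apply it to $x$. This gives
\[
\sum_{i\le n}\gamma_i^{2}\le\delta^{2}-(1-a)^{2}
=\frac{a^{2}\delta^{2}-(a-1+\delta^{2})^{2}}{1-\delta^{2}},
\]
and (\ref{eq:near}) follows by Cauchy--Schwarz.

For (\ref{eq:distant}), assume $\gamma_N>0$. Take the $N$ most correlated
columns, with signs changed so that all their correlations with $Ax$ are
positive. Among these columns, let $\gamma\ge\gamma_N$ be the average
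correlation, $v$ the average squared norm, and $w$ the average inner product of
two distinct columns. Write $\mu=1-\delta$.

Average the upper RIP bound over sums of $k$ of these columns, and over
differences of two of them. This gives
\begin{equation}
v+(k-1)w\le1+\delta,\qquad v-w\le2.\label{eq:avg1}
\end{equation}
Cauchy--Schwarz for $Ax$ and the mean of all $N$ columns gives
\begin{equation}
\frac{\gamma^{2}}{a}\le w+\frac{v-w}{N}\le w+\frac2N.\label{eq:avg2}
\end{equation}
Next, apply the lower RIP bound on the span of $x$ and the normalized indicator
of $n$ of these columns. Averaging over the choice of columns gives
\begin{equation}
\begin{bmatrix}a-\mu&\sqrt n\,\gamma\\
\sqrt n\,\gamma&v+(n-1)w-\mu\end{bmatrix}\succeq0.\label{eq:avg3}
\end{equation}
In particular $a>\mu$. By (\ref{eq:avg1}) and (\ref{eq:avg2}), the lower right
entry is at most
\[
2\delta-jw\le2\delta+2k/N-j\gamma^{2}/a.
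\]
The determinant in (\ref{eq:avg3}) is nonnegative, so
\[
\gamma^{2}\left(\frac{n}{a-\mu}+\frac ja\right)\le2\delta+\frac{2k}{N}.
\]
Writing $a=\mu(1+u)$ with $u>0$, we have
\[
\frac{n}{a-\mu}+\frac ja=\frac{\mu}{a^{2}}\left(n+k+\frac nu+ku\right)
\ge\frac{\mu}{a^{2}}(\sqrt n+\sqrt k)^{2}.
\]
The last two displays give (\ref{eq:distant}).
\end{IEEEproof}

We now sum the correlations against the tail. As in~\cite{CaiZhang}, the largest
tail entries are first moved into the head.

\begin{lem}[Summation]\label{lem:sum}
Let $A\in\rip(\delta,k)$, $1\le j_0<k$ and $N\ge k$. Let $\omega\ge0$ be such
that $\gamma_N\le(1-\omega)\bar\gamma$ in Lemma~\ref{lem:corr} for all
$j_0\le j<k$ and all $x$. The value $\omega=0$ is always allowed. Then
\begin{equation}
\Bigl(\sum_{i\le j_0}\sigma_i^{2}\Bigr)^{1/2}\le
\frac{\delta}{\sqrt{(1-\delta^{2})(k-j_0)}}
\left(\cM_{j_0}-\frac\omega3\cM_{k+N}\right)
+\frac{\ntwo{A\sigma}}{\sqrt{1-\delta}}.\label{eq:sum}
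\end{equation}
\end{lem}
\begin{IEEEproof}
Assume $\sigma\ne0$. Let $j\ge j_0$ be the first index for which either $j=k-1$
or $\sigma_{j+1}\le\frac23\cM_j/(k-j)$, and put $n=k-j$. For $j_0\le i<j$, the
number $l=k-i$ is at least two, and
\[
\frac{\cM_{i+1}^{2}}{l-1}\le\frac{(l-2/3)^{2}}{l(l-1)}\cdot\frac{\cM_i^{2}}{l}
\le\frac{\cM_i^{2}}{l}.
\]
Hence $\cM_j/\sqrt n\le\cM_{j_0}/\sqrt{k-j_0}$.

Write the restriction of $\sigma$ to its first $j$ coordinates as $hx$, with
$h>0$ and $\ntwo x=1$. Expanding $\ip{Ax}{A\sigma}$ and using the rearrangement
inequality gives
\begin{equation}
ah\le\sqrt a\,\ntwo{A\sigma}+\sum_{i\ge1}\gamma_i\sigma_{j+i}.\label{eq:expand}
\end{equation}
By (\ref{eq:near}), $\gamma_N\le\gamma_n\le\bar\gamma$. The same bound and the
choice of $j$ give
\[
\sum_{i\le n}(\gamma_i-\gamma_n)\sigma_{j+i}\le\tfrac23(\bar\gamma-\gamma_n)\cM_j.
\]
This also holds if $j=k-1$, since the left side is then zero. For the rest of
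the sum,
\[
\sum_{i\ge1}\min\{\gamma_i,\gamma_n\}\sigma_{j+i}
\le\gamma_n\cM_j-(\gamma_n-\gamma_N)\cM_{k+N}.
\]
Adding these and using $\cM_j\ge\cM_{k+N}$, we obtain
\[
\sum_{i\ge1}\gamma_i\sigma_{j+i}
\le\bar\gamma\cM_j-\tfrac13(\bar\gamma-\gamma_N)\cM_{k+N}
\le\bar\gamma\left(\cM_j-\frac\omega3\cM_{k+N}\right).
\]
Insert this into (\ref{eq:expand}) and divide by $a\ge1-\delta$. The bound on
$\cM_j/\sqrt n$ and the inequality $n\le k-j_0$ give (\ref{eq:sum}).
\end{IEEEproof}

\subsection{High-order branch $t(1+\delta)\ge2$}

Here $k>\rr$. Take $j_0=\rr$ and $\omega=0$ in (\ref{eq:sum}), and multiply by
$\sqrt{\rr}$. This proves (\ref{eq:ht}) with $\tau=1/\sqrt{1-\delta}$, which is
at most $\sqrt{2t}$ when $t\ge2$. Since
$\sum_{i>j_0}\sigma_i^{2}\le\none\sigma^{2}/j_0$, it also proves
(\ref{eq:frob}). The constant $\rho$ on this branch agrees
with~\cite[Lem.~2]{WZW}.

\subsection{Low-order branch $t(1+\delta)<2$}

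We reduce to the previous case by shortening the head. Let
$j_0=\lceil k(1+\delta)/2\rceil\le\rr$, so that $k+1-j_0>k(1-\delta)/2$. Apply
(\ref{eq:sum}) at order $k+1$ with $\omega=0$. As before, this gives
(\ref{eq:frob}).

Let $\bar\sigma$ be the mean of $\sigma_1,\dots,\sigma_{j_0}$, and put
$B=\sqrt{(1-\delta^{2})j_0(k+1-j_0)}/\delta$. Dividing (\ref{eq:sum}) by
$\sqrt{j_0}$ gives
\[
\bar\sigma\le\frac{\none\sigma-j_0\bar\sigma}{B}
+\frac{\ntwo{A\sigma}}{\sqrt{(1-\delta)j_0}},
\qquad\text{and so}\qquad
\bar\sigma\le\frac{\none\sigma}{j_0+B}
+\frac{\ntwo{A\sigma}}{\sqrt{(1-\delta)j_0}}.
\]
By the choice of $j_0$,
\[
j_0+B\ge\frac{k(1+\delta)}{2}+\frac{k(1-\delta^{2})}{2\delta}
=\frac{k(1+\delta)}{2\delta}=\rr\,\frac{1+\rho}{\rho}.
\]
Since $\sigma$ is sorted, $\cH\le\rr\bar\sigma$. Therefore
\[
\cH\le\frac{\rho}{1+\rho}(\cH+\cT)
+\sqrt{\frac{2\rr}{t(1-\delta)}}\,\ntwo{A\sigma},
\]
which rearranges to (\ref{eq:ht}).

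\subsection{The far-tail margin}

Let $t\ge2$. Enlarging the RIP constant preserves RIP, so we may work at the
threshold itself and set $\delta=\sqrt{1-1/t}$. Take $j_0=\rr$ and
$N=\lceil40tk\rceil$. For $j\ge\rr$ we have $n\le\delta^{2}k$, so
$\sqrt n/(\sqrt n+\sqrt k)\le\delta/(1+\delta)$. Also
$(1-\delta)/(1+\delta)\ge(1-\delta^{2})/4=1/(4t)$. Hence (\ref{eq:distant})
gives
\[
\frac{\gamma_N^{2}}{\bar\gamma^{2}}\le\frac{2\delta+2k/N}{1+\delta}
\le1-\frac1{4t}+\frac1{20t}=1-\frac1{5t}.
\]
We may thus take $\omega=1/(10t)$ in Lemma~\ref{lem:sum}. At this value of
$\delta$, the leading coefficient in (\ref{eq:sum}) equals $1/\sqrt{\rr}$, and
$1/(1-\delta)\le2t$. Multiplying by $\sqrt{\rr}$ proves (\ref{eq:far}), and
completes the proof of Proposition~\ref{prop:ht}.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

Whether the LASSO matches constrained recovery depends on both the tuning and
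the noise. Against worst-case noise, each multiplier $c$ has its own sharp
threshold $\delta_c(t)$, and $\ds(t)$ is only their limit. Against Gaussian
noise, a multiplier of order $t$ is necessary and sufficient to cover all
$\delta<\ds(t)$. The difference arises because the null vectors that determine
$\ds(t)$ have short tails, while random noise can exploit only long ones.

Some cases remain open. We have determined the Gaussian multiplier exactly only
for vectors with $\delta^{2}\le1-2/t$. For matrices, and for larger $\delta$, our
bounds differ by constant factors. We have not determined it for $t<2$, nor
treated tuning exactly at a critical multiplier.

\end{document}
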